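# Almost Uniform Generation of Similar Strings by Small ReLU Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Let $e$ be a string of length $n$ over $m$ symbols. Ghafoor and Akutsu showed that a ReLU network with $5d$ inputs, constant depth and size $\mathcal O(\max(nd,md))$ can generate every string within edit distance $d$ of $e$. On a random input, however, their network is far from uniform on these strings. For every fixed $\gamma>0$, we construct a network with $5d$ inputs, constant depth and size $\mathcal O(n+d^{2+\gamma})$ that generates exactly these strings, and whose output on a random input is within total variation distance $\mathcal O(d^2/n)$ of uniform. Both bounds hold for every $e$ and are independent of $m$. For $d\le n^{1/2-\gamma}$, the size is linear, which is optimal, and the error tends to zero. The proof rests on an asymptotically exact encoding of the edit distance ball for $d=o(\sqrt n)$. For arbitrary $d$, we obtain any error $\varepsilon$ with size $\mathcal O(n)+(2d/\varepsilon)^{\mathcal O(1)}$ and depth $\mathcal O(\log(2d/\varepsilon))$.

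**INDEX TERMS** ReLU neural network, edit distance, uniform generation.

## I. INTRODUCTION

A generative network is used by feeding it random numbers. Its value for tasks such as sequence augmentation therefore depends both on which objects it can produce and on how often it produces each of them. General constructions of ReLU networks for discrete distributions [1] list the support in the weights, which is too costly when the support is exponentially large.

Ghafoor and Akutsu [2, Theorem 5] proved that all strings within edit distance $d$ of a given string can be generated in constant depth and size $\mathcal O(\max(nd,md))$, and they asked whether size $o(nd)$ is possible. They later treated trees [3] and graphs [4]. These theorems concern only the set of outputs. Uniformity is harder, because the number of edit sequences leading to a string varies from one string to another.

The combinatorics of this ambiguity has been studied in coding theory and stringology. Sala and Dolecek [5] expressed the size of the fixed-length Levenshtein ball of radius one through runs and alternating segments; see also Bar-Lev et al. [6]. Charalampopoulos et al. [7] showed that unary strings have the smallest edit distance balls. On the algorithmic side, Kurtz and Myers [8] gave an unbiased estimator for the probability of an approximate match. The sampler of Arenas et al. [9] for nondeterministic automata applies to edit distance balls and runs in polynomial time. It is sequential, and simulating it gives a network of polynomial size and polynomial depth.

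In this paper we strengthen the theorem of [2] from generation to almost uniform generation, and we reduce the size at the same time. More precisely, let $e=(e_1,\dots,e_n)$ be a string over $\Sigma=\{1,\dots,m\}$, where $m\ge2$ and $n,d\ge1$. Put $N=n+d$, and let $B$ be the set of strings within edit distance $d$ of $e$. The *error* of a network is the total variation distance between its output on a uniformly random input and the uniform distribution on $B$. As in [2], size means the number of nodes, and the weights are real numbers that may depend on $e$. The results compare as follows.

| | Inputs | Depth | Size | Error |
|---|---|---|---|---|
| [2] | $5d$ | constant | $\mathcal O(\max(nd,md))$ | at least $\frac d{d+1}-\mathcal O(d^2/n)$ |
| Theorem 4 | $5d$ | constant | $\mathcal O(\min(n+d^{2+\gamma},Nd))$ | $\mathcal O(d^2/n)$ |
| Theorem 5 | $(2d/\varepsilon)^{\mathcal O(1)}$ | $\mathcal O(\log(2d/\varepsilon))$ | $\mathcal O(n)+(2d/\varepsilon)^{\mathcal O(1)}$ | at most $\varepsilon$ |

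Section II gives a network that applies a list of edits to $e$. Section III encodes almost all of $B$ without repetition and proves the error bound in the first row. Section IV samples the encoding. Section V contains the main theorems, and Section VI concludes. The longer network constructions are in the Appendix.

## II. SCRIPT-DECODING RELU

Our networks have finitely many admissible inputs, so every computed quantity takes finitely many values. Hence a comparison $[a\ge\theta]$ or an equality test is computed exactly by $\mathcal O(1)$ nodes, as in [2, Props. 1 and 2]. A value $v$ with $|v|\le C$ is *gated* by a bit $\beta$ through
$$\beta v=\mathrm{ReLU}\big(v+C-2C(1-\beta)\big)-C\beta .$$
Fixed linear combinations are absorbed into the next layer, and carrying a value through a layer takes two nodes.

Consequently, in constant depth, selecting one of $K$ words of length $\ell$ by its index takes $\mathcal O(K\ell)$ nodes. If the words are constants, it takes $\mathcal O(K+\ell)$ nodes. Sorting $d$ records by computing their ranks takes $\mathcal O(d^2)$ nodes. We also need two standard devices (cf. [10]).

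*Proposition 1: A step function with $K$ pieces can be computed with $\mathcal O(\sqrt K)$ nodes and constant depth.*

*Proof:* Divide the pieces into consecutive groups of $\lceil\sqrt K\rceil$, and find the group of the argument $x$ by comparisons. Select the constant word that lists the initial value $f_0$, the breakpoints $\theta_j$ and the jumps $f_j$ of this group. Output $f_0+\sum_j[x\ge\theta_j]f_j$ by gating. □

*Proposition 2: If $0\le x\le N^{\mathcal O(1)}$, then $\lfloor x\rfloor$ can be computed with $\mathcal O(\sqrt N)$ nodes and constant depth.*

*Proof:* The number $\lfloor x\rfloor$ has $\mathcal O(1)$ digits in base $\lceil\sqrt N\rceil$. Find the leading digit by comparisons, subtract its contribution, and repeat. □

A *script* is a list of $d$ operations at positions $1\le i_1\le\dots\le i_d\le n+1$. Operation $t$ inserts a symbol $a_t$ before position $i_t$, substitutes $a_t$ for $e_{i_t}$, deletes $e_{i_t}$, or is idle. A substitution or deletion requires $i_t\le n$ and, if $t<d$, also $i_t<i_{t+1}$. The results of scripts are exactly the strings of $B$. A network outputs a string by writing it on $N$ nodes, followed by zeros.

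*Theorem 1: For every fixed $\gamma>0$, there is a ReLU network of constant depth and size $\mathcal O(\min(n+d^{2+\gamma},Nd))$ that maps every script to its result.*

The proof is given in the Appendix.

## III. CODES FOR SIMILAR STRINGS

A *segment* is a maximal interval $\sigma=[l,r]\subseteq[1,n]$ on which the set $\{e_i,e_{i+1}\}$ is constant. For $i=n$ this set is taken to be $\{e_n\}$. The size $p\in\{1,2\}$ of the set is the *period* of $\sigma$. Thus segments correspond to runs and alternating stretches, and
$$(e_l,\dots,e_{\min(r+1,n)})\text{ has period }p,\qquad e_{r+2}\ne e_{r+2-p}\ \text{ if } r+2\le n. \tag{1}$$

We write a string one symbol per step, using a pointer into $e$ that starts at 1. At pointer $i\le n$, a *copy* writes $e_i$ and advances by 1. A *move* $(i,a,h)$ writes a symbol $a\neq e_i$ and advances by $h$.

- For $h=0$ it is an insertion, and for $h=1$ a substitution. Its cost is 1.
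- For $h\ge2$ we require $i+h-1\le n$ and $a=e_{i+h-1}$. The move deletes $h-1$ symbols and keeps the next one. Its cost is $h-1$.

An *atom* is a move with $h\le2$. If $i$ lies in a segment of period $p$, an atom $(i,a,p)$ is called *late*, and $(i,a,0)$ is its *early* twin. Some atoms are neither early nor late.

Let $w_\sigma$ be the number of late atoms in $\sigma$. It equals $(m-1)|\sigma|$ if $p=1$ and $|\sigma|$ if $p=2$. Let $n_2$ be the number of $i<n$ with $e_i\ne e_{i+1}$. The number of non-late atoms is $A=(m-1)(n+n_2)$, and $W:=\sum_\sigma w_\sigma\le A$.

*Example 1: Let $m=2$ and $e=(1,1,1,1,2,1,2,1)$. The segments are $[1,3]$, $[4,7]$ and $[8,8]$. The late atom $(4,2,2)$ followed by the early atom $(7,1,0)$ gives $(1,1,1,2,1,1,2,1)$. The early atom $(4,2,0)$ followed by the late atom $(5,1,2)$ gives the same string.*

We show that such exchanges account for almost all ambiguity. A *code* is a sequence of atoms with nondecreasing positions and at most one late atom in each segment. Its *promotion* replaces every early atom that follows the late atom of its segment by its late twin. The *window* of a segment $[l,r]$ is $[l-1,r+2]$. A code of length $d$ is *generic* if:

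- **(G1)** its positions are at most $n-2$ and differ pairwise by at least 3;
- **(G2)** whenever the window of a segment $[l,r]$ contains exactly $k\ge2$ of its atoms, they all lie in $[l,r-2k]$.

The *result* of a generic code is the string obtained by executing its promotion and copying at all other steps. It belongs to $B$. Let $G$ be the number of generic codes, and put
$$Z=\sum_{U}\frac{A^{d-|U|}}{(d-|U|)!}\prod_{\sigma\in U}w_\sigma , \tag{2}$$
where $U$ ranges over the sets of at most $d$ segments.

*Theorem 2: Distinct generic codes have distinct results. Moreover, there is an absolute constant $c>0$ such that, for $d^2\le cn$,*
$$G=\big(1-\mathcal O(d^2/n)\big)Z,\qquad |B|=\big(1+\mathcal O(d^2/n)\big)Z .$$
*The implied constants are absolute.*

*Proof:* (i) *Distinct results.* A code is recovered from its promotion by making all but the first late atom of each segment early. So suppose that distinct promotions $S,S'$ of generic codes write the same string, and run them side by side. In neither does an early atom follow a late atom of the same segment. By (G1), every atom is followed by a copy.

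Let $t$ be the first index at which their atoms differ. An atom never writes the symbol under the pointer, so the two atoms have the same position and symbol. Write them as $(i,a,h)$ in $S$ and $(i,a,h')$ in $S'$, with $h<h'$ by symmetry. The next step gives $e_{i+h}=e_{i+h'}$. We choose a segment $\sigma=[l,r]$, of period $p$, as follows.

- If $h=0$, let $\sigma$ contain $i$. Then $p=h'$, so the atom of $S'$ is late.
- If $(h,h')=(1,2)$, then $e_i\ne e_{i+1}=e_{i+2}$. Let $\sigma$ contain $i+1$, so that $l=i+1$ and $p=1$.

Let $u$ be the index of the last atom of $S'$ in the window of $\sigma$, and put $k=u-t+1$. If $k\ge2$, then (G2) places atoms $t,\dots,u$ of $S'$ in $[l,r-4]$, and so the first case holds.

We claim that for $t\le v\le u$ the two $v$-th atoms are executed at the same step, that afterwards both pointers lie in $[l,r+2]$, and that $S'$ then leads by a positive multiple $D$ of $p$ with $D\le2(v-t+1)$. This holds for $v=t$.

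Assume the claim for some $v<u$. While the leading pointer is at most $r+1$, both pointers see the same symbol by (1), so one run copies exactly when the other does. Hence the next atoms are simultaneous. Write them as $(j,b,g)$ and $(j+D,b,g')$, where $j+D\le r-4$. The second follows a late atom of $\sigma$, so it is not early. If $p=1$, this gives $g'=1\ge g$. If $p=2$, the following copies force $g\equiv g'\pmod 2$. The pair $(g,g')=(2,0)$ is excluded, because $b=e_{j+1}=e_{j+D+1}$ would make the second atom early. In both cases $g'-g\in\{0,p\}$, and the claim follows.

After atom $u$, the run $S'$ has no atom at a position up to $r+2$. If $r+2>n$, then $u=d$. Both runs then copy the rest of $e$ from different pointers, and their results have different lengths, a contradiction.

If $r+2\le n$, both runs copy until $S'$ reaches $r+2$, where it writes $e_{r+2}$. The pointer of $S$ then sees $e_{r+2-D}=e_{r+2-p}\neq e_{r+2}$. So $S$ has an atom at $r+2-D\ge r+2-2k$. The window contains at least $k+1$ atoms of $S$, and this contradicts (G2).

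(ii) *Most codes are generic.* Let $C_k$ be the number of codes of length $k$. Put $z=d/A$, so that $z\le d/n$ and $mz\le2d/n$. Any non-late atom can be added to any code, and a code of length $k$ arises in at most $k$ ways. Hence $AC_{k-1}\le kC_k$, and
$$C_{d-j}\le z^jC_d\qquad(0\le j\le d). \tag{3}$$

A non-generic code of length $d$ is obtained from a code of length $d-1$ by adding an atom at a position of one of three kinds:

- a position greater than $n-2$;
- a position within distance 2 of an existing atom;
- a position outside $[l,r-2k-2]$ in the window of a segment $[l,r]$, where this window contains $k\ge1$ existing atoms.

A window contributes at most $2k+5\le7k$ positions, and every position lies in at most four windows. So there are $\mathcal O(d)$ choices for the position together with the place in the sequence. Each position carries fewer than $2m$ atoms. By (3),
$$C_d-G=\mathcal O(dm)\,C_{d-1}=\mathcal O(d^2/n)\,C_d. \tag{4}$$

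The number $d!Z$ counts the $d$-tuples of atoms with at most one late atom in each segment. Stable sorting maps at most $d!$ tuples to each code, and exactly $d!$ to each generic code. Thus $G\le Z\le C_d$.

(iii) *An upper bound on $|B|$.* A *derivation* of a string $y$ is a sequence of copies and moves followed by an *ending*. The ending either deletes the unread part of $e$, or appends symbols after $e$ is exhausted, at unit cost per symbol.

Every $y$ has a derivation whose cost is its edit distance from $e$. Indeed, if the next symbols of $e$ and $y$ agree, copying leaves the distance between the remaining suffixes unchanged. Otherwise, consider the next symbol of $y$ in an optimal alignment of these suffixes. If it is matched, use a move with $h\ge2$. If it is inserted or substituted, postpone the deletions that precede it and use $h=0$ or $h=1$.

Among the cheapest derivations of $y\in B$, choose one that minimizes the sum of the pointer values. Suppose that a late atom $(i,a,p)$ precedes an early atom $(i',a',0)$ of the same segment. Replace them by $(i,a,0)$ and $(i'-p,a',p)$, and lower the pointer by $p$ at all steps between them. By (1), this is a derivation of $y$ with the same cost and a smaller sum, which is impossible. Hence the atoms of the chosen derivation form the promotion of a code.

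The string $y$ is determined by this code, the moves with $h\ge3$, and the ending. Each position carries at most one move with $h\ge3$, and that move is determined by its cost, which is at least 2. There are at most $1+m^j$ endings of cost $j\ge1$. Summing (3) over these choices and over the unused part of the budget $d$ gives
$$|B|\le \frac{C_d}{1-z}\Big(1+\frac{z^2}{1-z}\Big)^{n}\Big(1+\sum_{j\ge1}(1+m^j)z^j\Big)=\big(1+\mathcal O(d^2/n)\big)C_d .$$
By (i), $G\le|B|$. Together with (4) and $G\le Z\le C_d$, this proves the theorem. □

*Corollary 1: For every $e$, the network of [2, Theorem 5], with input grid spacing $\Delta\le1/(n+1)$, has error at least $d/(d+1)-\mathcal O(d^2/n)$.*

*Proof:* We may assume $d^2\le cn$. With probability $1-\mathcal O(d^2/n)$, the first $d$ inputs of that network select distinct substitution positions in $[1,n]$. All other operations are then cancelled [2, Eqs. (39)–(41)], so the output lies in the Hamming ball of radius $d$. This ball has at most $(1+\mathcal O(d/n))H$ elements, where $H=(n(m-1))^d/d!$.

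Put $x=n_2/n$. Since $W\ge(m-1)(n-n_2)$, the terms of (2) with $|U|\le1$ give
$$Z\ge\big((1+x)^d+d(1-x)\big)H\ge(d+1)H .$$
Now apply Theorem 2. □

## IV. CODE-SAMPLING RELU

Fix a prime $P$ with $N^4\le P\le2N^4$, and call an element of $\{0,\dots,P-1\}$ a *digit*. Call a distribution *exact* if it gives probability $1/Z$ to every generic code.

Drawing $d$ independent atoms and rejecting when two late atoms share a segment is exact. However, it may succeed only with probability $2^{-\Omega(d)}$. The next theorem avoids this loss.

*Theorem 3: Let $d^2\le cn$ for a sufficiently small absolute constant $c$. There is a ReLU network of constant depth and size $\mathcal O(n)$ that takes $\mathcal O(d)$ digits and $d$ elements of $\{1,\dots,m-1\}$, and returns a code of length $d$ or reports failure. On independent uniform inputs, its output is within total variation distance $\mathcal O(d^2/n)$ of an exact distribution.*

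The proof is given in the Appendix.

## V. ALMOST UNIFORM $E_d$-GENERATIVE RELU

Following [2], an *$E_d$-generative ReLU* has $5d$ inputs from a grid $\{0,\Delta,\dots,1-\Delta\}$ and outputs every string of $B$ for some input. The spacing $\Delta=1/M$ is chosen with the network. We also require that every grid input gives a string of $B$.

*Theorem 4: Fix $\gamma>0$. For every string $e$ of length $n$ over $\Sigma$ and every $d\ge1$, there is an $E_d$-generative ReLU with constant depth, size $\mathcal O(\min(n+d^{2+\gamma},Nd))$ and error $\mathcal O(d^2/n)$. The depth and the implied constants depend only on $\gamma$.*

*Proof:* (i) *Reading the inputs.* Choose an integer constant $c_1\ge1$ such that Theorem 3 uses at most $c_1d$ digits, and put $\Lambda=P^{c_1}$. Set $M=m$ if $m\ge\Lambda N^2$, and $M=\Lambda N^4$ otherwise.

Let $x$ be a uniform grid point and $K\le M/N^2$. Then $\lfloor Kx\rfloor$ takes every value in $\{0,\dots,K-1\}$ and is within distance $N^{-2}$ of uniform. By Prop. 2, one input and $\mathcal O(\sqrt N)$ nodes therefore provide a position, a kind of operation, or $c_1$ digits.

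If $M=m$, then $1+mx$ ranges over $\Sigma$, and $\min(1+mx,m-1)$ is within distance $1/m$ of uniform on $\{1,\dots,m-1\}$. Otherwise $m$ is polynomial in $N$, and we use $K=m$ and $K=m-1$ for these two purposes.

(ii) *Forming a script.* If $x_{5d}=0$ or $d^2>cn$, read $d$ positions, $d$ kinds and $d$ symbols from the first $3d$ inputs. Every script can be read in this way.

Otherwise, run the network of Theorem 3 on the first $2d$ inputs. Look up the segment of each atom and the adjacent symbols of $e$ by Prop. 1, and promote the code with $\mathcal O(d^2)$ comparisons. Read the atoms with $h=0,1,2$ as insertions, substitutions and deletions.

If the sampler fails, or the list violates the conditions on a script, replace the list by an idle script. This takes $\mathcal O(d)$ nodes. Finally, apply Theorem 1.

(iii) *Size and error.* The set of outputs is exactly $B$. Steps (i) and (ii) use $\mathcal O(n+d\sqrt N+d^2)=\mathcal O(n+d^2)$ nodes, which is within both size bounds.

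The error bound is trivial if $d^2>cn$. Otherwise, the event $x_{5d}=0$ and the rounding in (i) contribute $\mathcal O(d/N^2)$, and Theorem 3 contributes $\mathcal O(d^2/n)$. By Theorem 2, an exact distribution gives probability at least $1/Z$ to each of $G$ distinct strings. Its error is therefore at most $1-G/\max(Z,|B|)=\mathcal O(d^2/n)$. □

For $d\le n^{1/2-\gamma}$ the size is $\mathcal O(n)$. This is optimal, since the output layer alone has $N$ nodes. The size is $o(nd)$ whenever $d\to\infty$ and $d\le n^{1-\gamma}$, which answers the question of [2] in that range.

With more inputs and logarithmic depth, every radius and every accuracy can be reached.

*Theorem 5: For all $e$, $d$ and $0<\varepsilon<1$, there is a ReLU network with $(2d/\varepsilon)^{\mathcal O(1)}$ grid inputs, size $\mathcal O(n)+(2d/\varepsilon)^{\mathcal O(1)}$ and depth $\mathcal O(\log(2d/\varepsilon))$ whose set of outputs is $B$ and whose error is at most $\varepsilon$. The implied constants are absolute.*

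The proof is given in the Appendix.

## VI. CONCLUSION

We showed that the strings within edit distance $d\le n^{1/2-\gamma}$ of any given string can be generated almost uniformly with $5d$ inputs, constant depth and linear size, over any alphabet. The proof also yields the asymptotic formula (2) for the number of these strings when $d=o(\sqrt n)$.

The error bound at constant depth is informative only when $d^2/n$ is small. We do not know whether constant depth and polynomial size suffice for all $d$. Our bounds count nodes, and the networks may have many more edges than nodes. The theorems are also existence statements: Theorem 1 uses hash functions obtained by a probabilistic argument, and the weights in Theorem 5 involve exact counts of words.

## APPENDIX
## PROOFS

*Proof of Theorem 1:* Put $e_i=0$ for $i\notin[1,n]$. Let $s_t$ be the number of deletions minus the number of insertions among the first $t$ operations, with $s_0=0$. Put $q_t=i_t-s_{t-1}$, the output position reached just before operation $t$. Then $1\le q_1\le\dots\le q_d\le N$, with a strict increase after each insertion or substitution. Let $\chi_t=1$ for these two kinds of operation, and $\chi_t=0$ otherwise. The padded result is $y_j=e_j+\sum_tc_t(j)$, where
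$$c_t(j)=[j\ge q_t]\,(e_{j+s_t}-e_{j+s_{t-1}})+\chi_t\,[j=q_t]\,(a_t-e_{j+s_t}). \tag{5}$$
Selecting and gating shifted copies of $e$ for each $t$ gives size $\mathcal O(Nd)$.

For the other bound, define $\eta$ by $2/(1-6\eta)=2+\gamma$. Put $\ell=\max(d,\lceil\sqrt N\rceil)$ and $R=\lceil4\ell^\eta\rceil$. Cut the output into $b=\lceil N/\ell\rceil\le\ell$ blocks of length at most $\ell$. Operation $t$ *belongs* to the block containing $q_t$.

On a given block, the terms (5) of later blocks vanish. The terms of earlier blocks telescope with $e_j$ to $e_{j+s}$, for a single $s\in[-d,d]$. Finding $s$ and selecting this constant word takes $\mathcal O(\ell)$ nodes per block, hence $\mathcal O(N)$ in total. It remains to add to each block the terms of its own operations.

(i) *Processors.* A processor receives the data of one operation $t$ and returns $c_t$ restricted to its block. It first selects, among $b$ constant words, the part of $e$ that extends the block by $d$ positions on both sides. It then shifts this word by $s_t+d$, one base-$R$ digit at a time. There are $\mathcal O(1)$ digits, and each needs a selection among $R$ words of length at most $3\ell$. It does the same for $s_{t-1}$ and evaluates (5). A processor has $\mathcal O(\ell R)$ nodes, and it is gated to return zero when it receives no operation.

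(ii) *Hash functions.* We use isolation by random hashing, in the spirit of [11]. Let $k\ge1$ and $D=R\lceil\log_2(8b)\rceil$. A function $f$ *isolates* $\beta$ in $S$ if no other element of $S$ has the value $f(\beta)$. We claim that there are functions $f_1,\dots,f_D$ from the blocks to $\{1,\dots,kR^2\}$ with the following property: in every nonempty set $S$ of at most $k$ blocks, fewer than $|S|/R$ elements are isolated by none of the functions.

Choose the functions at random. Fix $S$ of size $s$ and $U\subseteq S$ of size $u=\lceil s/R\rceil$. Reveal one function on $S\setminus U$, and then on $U$ element by element. If it isolates no element of $U$, at least $u/2$ of these elements receive a value already taken. This has probability at most $2^u(R^{-2})^{u/2}\le2^{-u}$. For all $D$ functions the probability is at most $(8b)^{-s}$. There are at most $(2b)^s$ pairs $(S,U)$ with $|S|=s$, and $\sum_{s\ge1}4^{-s}<1$. The claim follows.

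(iii) *Routing.* A block has *class* $i$ if the number of its operations lies in $[R^i,R^{i+1})$. There are $\mathcal O(1)$ classes, which we treat separately. Class $i$ has at most $k=\lfloor d/R^i\rfloor$ blocks. Fix functions as in (ii) for this $k$.

The blocks of the class are served in rounds. Each round has its own *slots* $(g,v)$, where $1\le g\le D$ and $1\le v\le kR^2$. Each slot has $R^{i+1}$ processors. Let $S$ be the set of blocks of the class not yet served. A block $\beta$ that is isolated in $S$ by some $f_g$ takes the slot $(g,f_g(\beta))$ with the least such $g$. It sends its operations, in order, to the processors of that slot. By (ii), $\mathcal O(1)$ rounds serve all blocks.

In each round, every block $\beta$ sums the outputs of all processors in the $D$ slots $(g,f_g(\beta))$. This is a fixed linear map. The block gates the sum by the bit saying that it is served in this round. If it is served, then $\beta\in S$, so by isolation no other block has taken any of these slots. The sum is therefore exactly the required correction.

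(iv) *Size.* The blocks, classes, ranks and slots of the operations are found with $\mathcal O(db+d^2D)$ nodes, by selecting constants and comparing pairs of operations. Each processor finds its operation with $\mathcal O(d)$ nodes. Each block finds its gating bit and applies it with $\mathcal O(\ell)$ nodes. There are $\mathcal O(dDR^3)$ processors, so the total size is
$$\mathcal O(N+d\ell DR^4)=\mathcal O(N+d\ell^{1+6\eta}).$$
If $d\le\ell^{1-6\eta}$, then $\ell=\lceil\sqrt N\rceil$ and this is $\mathcal O(N)$. Otherwise $d\ell^{1+6\eta}\le d^{2/(1-6\eta)}=d^{2+\gamma}$. □

*Proof of Theorem 3:* The *shape* of an atom $(i,a,h)$ is $(i,h)$. We first sample $d$ shapes. A shape with $h\le1$ then receives the symbol $v+[v\ge e_i]$, where $v$ is uniform in $\{1,\dots,m-1\}$. A shape with $h=2$ receives $e_{i+1}$. Finally, the atoms are sorted. These last steps use $\mathcal O(d\sqrt n+d^2)=\mathcal O(n)$ nodes.

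Put $T=\lfloor\sqrt n/d\rfloor$. It exceeds any prescribed constant if $c$ is small.

(i) *One trial.* We describe a trial that accepts with probability at least $T^{-1/8}$ and, conditioned on acceptance, leads to an exact distribution.

Suppose first that $2^d\le T^{1/8}$. Draw the shapes of $d$ independent uniform atoms, and accept if no segment contains two late ones. The acceptance probability is at least $(A/(A+W))^d\ge2^{-d}$. With their symbols, the accepted tuples are uniform among $d!Z$ tuples, so the distribution is exact.

Suppose next that $2^d>T^{1/8}$, so that $d$ is large. We combine rejective sampling [12] with the completion method of [13]. Choose $\lambda>0$ such that
$$\mu+\sum_\sigma\frac{\lambda w_\sigma}{1+\lambda w_\sigma}=d,\qquad\text{where }\mu=\lambda A .$$
Since $W\le A$, the sum is at most $\mu$, and so $d/2\le\mu\le d$.

Put $\rho_\sigma=\ln(1+\lambda w_\sigma)$. Draw a Poisson number of independent positions, with mean $\sum_\sigma\rho_\sigma\le d$. A position of $\sigma$ is drawn with probability proportional to $\rho_\sigma/|\sigma|$. The set $U$ of segments that are hit contains each $\sigma$ independently with probability $\lambda w_\sigma/(1+\lambda w_\sigma)$. In each segment of $U$, take the late shape at the first position drawn.

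Let $f$ be the probability function of the Poisson distribution with mean $\mu$, extended by zero to negative integers. Accept with probability $f(d-|U|)/\max f$, and add $d-|U|$ independent uniform non-late shapes.

Conditioned on acceptance, the probability of $U$ is proportional to its term in (2). Given $U$, a generic code whose late atoms lie in exactly these segments has probability $(d-|U|)!\,A^{|U|-d}/\prod_{\sigma\in U}w_\sigma$. So the distribution is exact.

The variable $d-|U|$ has mean $\mu$ and variance at most $\mu$. It therefore lies within $2\sqrt\mu$ of $\mu$ with probability at least $3/4$. On this range $f=\Omega(\max f)$ by Stirling's formula. Hence the trial accepts with probability $\Omega(1)$.

(ii) *A network for one trial.* In the second case, also reject if the Poisson number exceeds $14d$. By the exponential Markov inequality, this has probability at most $\exp(-12d)\le2^{-16d}<T^{-2}$.

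A trial now makes $\mathcal O(d)$ draws from fixed distributions with $\mathcal O(n)$ outcomes. It also tosses at most one coin, whose bias is looked up from $|U|$. By Prop. 1, each draw or toss can be made from one digit, with $\mathcal O(\sqrt n)$ nodes and error $\mathcal O(n/P)$. Segments are looked up in the same way, and the remaining work takes $\mathcal O(d^2)$ comparisons and gates.

Thus a trial is a constant-depth network of size $\mathcal O(d\sqrt n)$ on a vector of $\mathcal O(d)$ digits. It accepts with probability $\alpha\ge T^{-1/8}/2$. Its output distribution $\nu$, conditioned on acceptance, is within $\mathcal O(T^{-2})$ of the one in (i).

(iii) *Many trials from few digits.* Take nine independent uniform digit vectors $u_0,\dots,u_8$. For $1\le t\le T$, run a trial on
$$u_0+tu_1+\dots+t^8u_8\bmod P,$$
which is computed by Prop. 2. By polynomial interpolation, these vectors are uniform and 9-wise independent [14]. Put $K=\lceil\alpha T+T^{3/4}\rceil$ and draw $\kappa$ uniformly from $\{1,\dots,K\}$. One more digit does this with error $\mathcal O(T/P)$. Return the $\kappa$-th accepted trial, and fail if there is none.

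Condition on the vector of trial $t$. The other trials are then 8-wise independent. The number $X$ of them that accept has mean at most $\alpha T$. Also $\mathbb E(X-\mathbb EX)^8=\mathcal O(T^4)$, because a term of the expansion vanishes if some trial occurs in it exactly once. Hence $\Pr[X\ge K]=\mathcal O(T^{-2})$. So trial $t$, if it accepts, is returned with probability $(1-\mathcal O(T^{-2}))/K$, whatever its vector is.

It follows that each list of shapes $x$ is returned with probability
$$\big(1-\mathcal O(T^{-2})\big)\,\frac{\alpha T}{K}\,\nu(x),\qquad\text{and}\qquad\frac{\alpha T}K=1-\mathcal O(T^{-1/8}).$$
Run 16 independent copies of this procedure and take the first success. All copies fail with probability $\mathcal O(T^{-2})$. The output is therefore within $\mathcal O(T^{-2})=\mathcal O(d^2/n)$ of $\nu$. The network uses $\mathcal O(d)$ digits and $\mathcal O(Td\sqrt n)=\mathcal O(n)$ nodes. □

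*Proof of Theorem 5:* If $n\ge Cd^2/\varepsilon$ for a large constant $C$, use Theorem 4 with $\gamma=1$. Otherwise $N=\mathcal O(d^2/\varepsilon)$, and it suffices to obtain size $(N/\varepsilon)^{\mathcal O(1)}$ and depth $\mathcal O(\log N)$. We use the divide-and-conquer particle method of Lindsten et al. [15] (see also [16]), with intermediate distributions for which we prove a polynomial variance bound.

(i) *An automaton.* Let $N'$ be the power of two in $(N,2N]$. Let $L$ consist of the strings of $B$ padded with zeros to length $N'$. It is the set of words of length $N'$ accepted by the following form of the usual Levenshtein automaton.

The states are the pairs $(i,k)$ with $0\le i\le n$ and $0\le k\le d$, together with a final state that loops on 0. The initial state is $(0,0)$. A symbol $a\in\Sigma$ leads from $(i,k)$ to $(i',k')$ if $i'\ge i$ and the edit distance between $(e_{i+1},\dots,e_{i'})$ and $(a)$ is at most $k'-k$. The symbol 0 leads from $(i,k)$ to the final state if $k+n-i\le d$. Add an isolated state that loops on all symbols. Let $Q=\mathcal O(N^2)$ be the number of states.

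Let $L_k(p,q)$ be the set of words of length $k$ that lead from state $p$ to state $q$. On words of length $k$, let $\pi$ be the average of the uniform distributions on the nonempty sets $L_k(p,q)$. The isolated state makes $\pi$ positive everywhere.

Suppose that $w\in L_k(p,q)$ is cut into pieces $w_1,\dots,w_r$, and that a path for $w$ passes through $p=p_0,p_1,\dots,p_r=q$ at the cuts. Concatenation embeds $\prod_jL_{|w_j|}(p_{j-1},p_j)$ in $L_k(p,q)$. Therefore
$$\frac1{|L_k(p,q)|}\le Q^{2r}\prod_j\pi(w_j). \tag{6}$$

Build a complete binary tree on the $N'$ positions. For each node $v$, define a function $g_v$ on the words on its interval. At a leaf, $g_v=\pi$. At the root, $g_v$ is the uniform distribution on $L$. Elsewhere, $g_v$ is $\pi$ rounded up to a power of two. The total mass $\|g_v\|$ is at most 2, and $g_v\ge\pi$ except at the root. By (6),
$$g_v(w_1\cdots w_r)\le2Q^{2r}\prod_j\pi(w_j). \tag{7}$$

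(ii) *Particles.* Each node holds $J$ weighted words, called particles. At a leaf they are independent samples from $\pi$, each of weight 1. At a node $v$ whose children are indexed by 0 and 1, each particle is formed independently. Pick words $w_0$ and $w_1$ from the two children with probabilities proportional to their weights, and give $w=w_0w_1$ the weight
$$\omega(w)=\frac{g_v(w)}{g_0(w_0)\,g_1(w_1)}\le2Q^4 .$$
Output a root particle picked with probability proportional to its weight. If all root weights vanish, output $e$.

Let $Y_v$ be the product of the mean weights at all nodes in the subtree of $v$. Let $\Gamma_v$ be $Y_v$ times the weighted empirical distribution at $v$, taken to be zero if $Y_v=0$. Given the subtrees of the children, the mean of $\Gamma_v(w)$ is $\omega(w)\Gamma_0(w_0)\Gamma_1(w_1)$. These subtrees are independent, so $\mathbb E\Gamma_v=g_v$ by induction.

(iii) *Variance.* On the support of $g_v$, put
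$$H_v(w,w')=\frac{\mathbb E[\Gamma_v(w)\Gamma_v(w')]}{g_v(w)g_v(w')},\qquad F_v(w)=\sum_{w'}g_v(w')H_v(w,w')=\frac{\mathbb E[Y_v\Gamma_v(w)]}{g_v(w)} .$$
Separating pairs of different particles from pairs of identical particles gives
$$H_v(w,w')\le H_0(w_0,w_0')H_1(w_1,w_1')+[w=w']\,\frac{\omega(w)F_0(w_0)F_1(w_1)}{J\,g_v(w)} . \tag{8}$$
At a leaf, $H_v(w,w')\le1+[w=w']/(Jg_v(w))$.

Take $J=\lceil C'N'Q^{10}/\varepsilon^2\rceil$ for a large constant $C'$, and put $\theta=18Q^4/J$. We show by induction that $F_v\le\|g_v\|+\varepsilon^2/4\le3$. Assuming this below $v$ and unfolding (8), we get
$$H_v(w,w')\le\sum_{\mathcal A}\ \prod_{u\in\mathcal A}\frac{\theta\,[w_u=w'_u]}{g_u(w_u)} .$$
Here $\mathcal A$ ranges over the families of nodes with disjoint intervals in the subtree of $v$, and $w_u$ is the restriction of $w$ to the interval of $u$.

Multiply by $g_v(w')$ and sum over $w'$. The empty family contributes $\|g_v\|$, and the family $\{v\}$ contributes $\theta$. Any other family of $k$ nodes cuts the interval into at most $2k+1$ pieces. Apply (7), use $\pi\le g_u$ on the chosen intervals, and sum $\pi$ to 1 on each gap. Such a family contributes at most $2(Q^6\theta)^k$. Hence
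$$F_v\le\|g_v\|+2\sum_{k\ge1}(2N'Q^6\theta)^k\le\|g_v\|+\varepsilon^2/4 .$$

At the root, $\mathbb EY=1$ and $\mathbb EY^2=\sum_wg(w)F(w)\le1+\varepsilon^2/4$. Given the particles, the output distribution has $\ell_1$ distance $|Y-1|$ from $\Gamma$. Since $\mathbb E\Gamma$ is uniform on $L$, the error is at most $\frac12\mathbb E|Y-1|\le\varepsilon/4$.

(iv) *The network.* Store with each word $w$ the Boolean matrix with entries $[w\in L_{|w|}(p,q)]$. At a leaf it is found by comparing the symbol with 0 and with the symbols of $e$, because all other symbols behave alike. At an internal node it is a Boolean matrix product.

The value $\pi(w)$ is a fixed linear function of this matrix. It lies within a factor $Q^2$ of one of the numbers $1/|L_{|w|}(p,q)|$, so its rounding takes $\mathcal O(Q^2\log Q)$ values. At a leaf $g_v$ takes at most $n+2$ values, and at the root it is determined by one matrix entry. Hence all weights are found by comparisons and tables of polynomial size.

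Let $\Lambda$ be a sufficiently large fixed power of $\lceil N/\varepsilon\rceil$. Use the grid spacing $1/m$ if $m>\Lambda^2$, and $\Lambda^{-4}$ otherwise. To pick a particle, compute $\kappa=\lfloor\Lambda x\rfloor$ from a fresh input $x$. Obtain $\kappa/\Lambda$ times the total weight by selecting among $\Lambda$ multiples. Take the first particle whose cumulative weight exceeds this number. The error is $\mathcal O(J/\Lambda)$, and a particle of weight zero is never taken.

If $m\le\Lambda^2$, draw a leaf symbol by a step function with $m+1$ pieces. If $m>\Lambda^2$, use a step function to choose among 0, the symbols of $e$, and "other". In the last case take $1+mx$ for a fresh input $x$, which adds error at most $n/m$. Give every piece at least one grid point. There are $\mathcal O(N'J)$ draws in all, so their total error is below $\varepsilon/2$.

Each level of the tree has constant depth and polynomial size. Every output lies in $B$, and its first $N$ coordinates form the output layer. Every $y\in B$ is output when all leaf particles spell the padded string $y$. □

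## REFERENCES

[1] Y. Yang, Z. Li, and Y. Wang, "On the capacity of deep generative networks for approximating distributions," 2021, *arXiv:2101.12353*.

[2] M. Ghafoor and T. Akutsu, "On the generative power of ReLU network for generating similar strings," *IEEE Access*, vol. 12, 2024, doi: 10.1109/ACCESS.2024.3387306.

[3] M. Ghafoor and T. Akutsu, "Designing ReLU generative networks to enumerate trees with a given tree edit distance," 2025, *arXiv:2510.10706*.

[4] M. Ghafoor and T. Akutsu, "ReLU networks for exact generation of similar graphs," 2026, *arXiv:2604.05929*.

[5] F. Sala and L. Dolecek, "Counting sequences obtained from the synchronization channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[6] D. Bar-Lev, T. Etzion, and E. Yaakobi, "On the size of balls and anticodes of small diameter under the fixed-length Levenshtein metric," 2022, *arXiv:2206.07995*.

[7] P. Charalampopoulos, S. P. Pissis, J. Radoszewski, T. Waleń, and W. Zuba, "Unary words have the smallest Levenshtein k-neighbourhoods," in *Proc. Combinatorial Pattern Matching*, 2020.

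[8] S. Kurtz and G. Myers, "Estimating the probability of approximate matches," in *Proc. Combinatorial Pattern Matching*, LNCS 1264, 1997.

[9] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros, "#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes," 2019, *arXiv:1906.09226*.

[10] Z. Shen, H. Yang, and S. Zhang, "Optimal approximation rate of ReLU networks in terms of width and depth," 2021, *arXiv:2103.00502*.

[11] J. Komlós and A. G. Greenberg, "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[12] J. Hájek, "Asymptotic theory of rejective sampling with varying probabilities from a finite population," *Ann. Math. Statist.*, vol. 35, 1964.

[13] R. Arratia and S. DeSalvo, "Probabilistic divide-and-conquer: A new exact simulation method, with integer partitions as an example," *Combin. Probab. Comput.*, vol. 25, 2016.

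[14] A. Joffe, "On a set of almost deterministic k-independent random variables," *Ann. Probab.*, vol. 2, 1974.

[15] F. Lindsten et al., "Divide-and-conquer with sequential Monte Carlo," *J. Comput. Graph. Statist.*, vol. 26, 2017.

[16] J. Kuntz, F. R. Crucinio, and A. M. Johansen, "The divide-and-conquer sequential Monte Carlo algorithm: Theoretical properties and limit theorems," 2021, *arXiv:2110.15782*.
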